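# Existence of super minimizers and Helly numbers in nonconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how small the constant in the definition of a super minimizer can be chosen. Let the outcome set be a compact, possibly nonconvex, subset of a Banach space ordered by a normal cone. Suppose that a finite system of upper bounds on positively weighted outcomes is attainable whenever any $h$ of the bounds are. We prove that there is then a super minimizer, with global multipliers, whose constant is an explicit number $M_h$ depending only on $h$ and the ordered space. No bounded base is required, and in infinite-dimensional $L^p$ spaces $M_h=(1+(h-1)^{p-1})^{1/p}$. If the cone has dense linear span, then $M_h$ is the best constant for the epigraphical problems of every class of continuous criteria on a compact space that is stable under convex aggregation and has Helly number $h\ge2$. The main tool is a Helly theorem for minimizers.

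**Keywords** Multiobjective optimization · Super efficiency · Helly number · Multipliers · Covering dimension

**Mathematics Subject Classification (2020)** 90C29 · 52A35 · 49J53 · 46B40

## 1 Introduction

We consider the problem

$$\text{minimize } F(x)\ \text{ subject to } x\in\Omega, \tag{1.1}$$

where $F$ is a set-valued mapping into a real Banach space $Z$ ordered by a closed convex cone $\Theta\ne\{0\}$. Replacing $F(x)$ by $F(x)+\Theta$ gives the associated *epigraphical problem*. Put $\rho(z):=\operatorname{dist}(z;-\Theta)$. A point $\bar z\in\Xi\subset Z$ is *$M$-super minimal* in $\Xi$ if

$$\|z-\bar z\|\le M\rho(z-\bar z)\quad\text{for all } z\in\Xi. \tag{1.2}$$

If this holds for $\Xi=F(\Omega)$ and $\bar z\in F(\bar x)$ with $\bar x\in\Omega$, then $(\bar x,\bar z)$ is an *$M$-super minimizer* to (1.1). With $M$ unspecified, this is the super efficiency of Borwein and Zhuang [5], written in the scalar form of [3, Lemma 3.2].

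Bao and Mordukhovich [3, Theorem 3.3] proved the following necessary condition in Asplund spaces, under qualification and normal compactness assumptions. At an $M$-super minimizer, for every $v^*$ in the dual unit ball there is $z^*\in-N(0;\Theta)$ such that

$$\|z^*\|\le M\quad\text{and}\quad 0\in D_N^*F(\bar x,\bar z)(z^*-v^*)+N(\bar x;\Omega). \tag{1.3}$$

Here $D_N^*$ is the normal coderivative and $N$ is the limiting normal cone. They also obtained a condition with a single multiplier [3, Theorem 3.8] when

$$\operatorname{int}N(0;\Theta)\ne\emptyset, \tag{1.4}$$

that is, when $\Theta$ has a bounded base. Thus (1.3) is needed mainly for cones that violate (1.4), such as the positive cone of $L^2[0,1]$. For these cones even a compact convex set may have no super minimal point, and (1.3) contains a constant that is not known in advance. *What property of a nonconvex problem guarantees a super minimizer, and how small can $M$ be taken?*

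The existence and density theory in [5] rests on a bounded base. Recent nonconvex results for Henig proper efficiency [6] likewise impose a separation property on the cone. For $m$ real criteria, Geoffrion's argument with equal weights [7] gives the trade-off bound $m-1$, and solutions with a preset bound are studied in [14]. That estimate is lost as the number of criteria grows.

Our answer is given by a *Helly number*. If a compact outcome set has Helly number at most $h$ with respect to inequalities with positive weights, and $\Theta$ is normal, then it has an $M_h$-super minimal point (Theorem 4.1). Its super minimal points are also dense among its minimal points (Corollary 4.2). No convexity, connectedness, or linear structure of the decision space is assumed. Conversely, suppose that $\Theta-\Theta$ is dense. Then every class of continuous criteria on a compact space that is stable under convex aggregation and has Helly number at least $h$ contains epigraphical problems for which any given smaller constant fails (Theorem 5.3). For objectives in $\ell^2$, a finite Helly number $h\ge 2$ of such a class is therefore exactly the square of its best constant.

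The proof is suggested by the quantifiers in (1.3). The multipliers at one point must meet each member of a family of convex sets indexed by $v^*$. We show that, for a finite family of convex sets of weights, such a point exists once any $h$ of the sets intersect (Theorem 3.5).

Several ideas have precedents elsewhere. Greenberg [8] obtained majority equilibria on convex sets with a quota depending only on the dimension. Basu and Oertel [4] bounded the depth of centerpoints by Helly numbers. Our covering argument is in the spirit of Karasev's topological central point theorem [11]. The main additional step is to show that a Helly number, which concerns actual outcomes, bounds the dimension of a regularized *convexified* efficient frontier.

Section 2 introduces Helly numbers and the constants $M_h$. Section 3 proves the Helly theorem for minimizers. Existence and density are derived in Sect. 4, and exactness in Sect. 5.

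We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of $Z$ and $Z^*$, and $\Theta^+:=-N(0;\Theta)$ for the cone of positive functionals. The cone $\Theta$ is *normal* if $(\mathbb B+\Theta)\cap(\mathbb B-\Theta)$ is bounded. Compact spaces are Hausdorff and nonempty.

## 2 Basic constructions

**Definition 2.1** (*Helly numbers*) Let $\mathcal F$ be a family of continuous real functions on a compact space $\Omega$. Its HELLY NUMBER $h(\mathcal F)$ is the least $h\in\mathbb N$ such that a finite system

$$\varphi_i(x)\le\alpha_i\qquad(\varphi_i\in\mathcal F,\ \alpha_i\in\mathbb R)$$

has a solution in $\Omega$ whenever every subsystem of at most $h$ inequalities has one. If there is no such $h$, then $h(\mathcal F):=\infty$. For a compact set $\Xi\subset Z$, we denote by $h_\Theta(\Xi)$ the Helly number of the restrictions to $\Xi$ of the functionals in $\Theta^+$.

**Lemma 2.2** (suprema and strict inequalities) *Let $h(\mathcal F)\le h$. Suppose that each of $\psi_1,\dots,\psi_N$ is a pointwise supremum of functions $\varphi+c$ with $\varphi\in\mathcal F$ and $c\in\mathbb R$. Then the system $\psi_i\le\alpha_i$ is solvable if all its subsystems of at most $h$ inequalities are. The same holds for the system $\psi_i<\alpha_i$.*

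*Proof* Replace each inequality $\psi_i\le\alpha_i$ by the inequalities for the functions in its supremum. Any $h$ of the resulting inequalities have a common solution. Hence any finitely many do, and by compactness all do. In the strict case, the finitely many subsystems of at most $h$ inequalities can be solved with a common margin $\varepsilon>0$. Apply the first assertion to $\psi_i\le\alpha_i-\varepsilon$. □

**Example 2.3** (*finite Helly numbers*). Let $f$ be continuous and single-valued.

(a) Suppose that $\langle z^*,f\rangle$ is convex on a compact convex set $K\subset\mathbb R^n$ for each $z^*\in\Theta^+$. Let $\Omega=K\cap S\neq\emptyset$ with $S$ closed. Then $h_\Theta(f(\Omega))$ is at most the Helly number of the traces of convex sets on $S$. See [2, 9] for values and estimates of this number.

(b) If these functions are geodesically convex on a compact convex subset $\Omega$ of a $d$-dimensional Hadamard manifold, then $h_\Theta(f(\Omega))\le d+1$ by [12]. On a compact metric tree the bound is $2$.

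(c) Joining inconsistent subsystems gives $h_\Theta(\Xi_1\cup\Xi_2)\le h_\Theta(\Xi_1)+h_\Theta(\Xi_2)$. Thus set-valued costs with finitely many branches of the above types are covered too.

The function $\rho$ is sublinear and nondecreasing, since $\rho(z)=\max\{\langle z^*,z\rangle\mid z^*\in\Theta^+\cap\mathbb B^*\}$. The increments forbidden by (1.2) form the set

$$W_M:=\{z\in Z\mid \|z\|>M\rho(z)\},$$

which is open and invariant under positive scalars. For $h\ge2$, with the convention $a/0=\infty$ for $a>0$, define

$$M_h=M_h(Z,\Theta):=\sup\Big\{\min_{i\le h}\frac{\|z_i\|}{\rho(z_i)}\ \Big|\ z_i\ne0,\ z_1+\dots+z_h\in\Theta\Big\}. \tag{2.1}$$

Clearly $M_h\ge1$. Splitting a summand into two halves shows that $M_h\le M_{h+1}$. Consequently,

$$M\ge M_h\iff\text{no nonempty sum of at most $h$ elements of $W_M$ lies in }\Theta. \tag{2.2}$$

**Proposition 2.4** (evaluation of the constants) *Let $h\ge2$.*

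(i) *$M_h<\infty$ if and only if $\Theta$ is normal. If $(\mathbb B+\Theta)\cap(\mathbb B-\Theta)\subset c\mathbb B$, then $M_h\le c(h-1)$.*

(ii) *$\sup_hM_h<\infty$ if and only if (1.4) holds.*

(iii) *For the usual orders, and in dimension at least $h$,*

$$M_h(L^p)=\big(1+(h-1)^{p-1}\big)^{1/p}\quad(1\le p<\infty),\qquad M_h(C(T))=h-1\quad(T\text{ compact}).$$

*Proof* (i) The stated inclusion gives $\|z\|\le c\max\{\rho(z),\rho(-z)\}$. Let $\sum z_i\in\Theta$, and choose $j$ with $\rho(z_j)$ largest. Since $-z_j\le\sum_{i\ne j}z_i$, we have $\rho(-z_j)\le(h-1)\rho(z_j)$, and so $\|z_j\|\le c(h-1)\rho(z_j)$. Conversely, if $M_2<\infty$, the pair $z,-z$ gives $\|z\|\le M_2\max\{\rho(z),\rho(-z)\}$. This implies normality.

(ii) Under (1.4) choose $z^*$ with $z^*+\mathbb B^*\subset\Theta^+$. Then

$$\langle z^*,z\rangle\ge0\ \Longrightarrow\ \|z\|\le\sup_{v^*\in\mathbb B^*}\langle z^*+v^*,z\rangle\le(\|z^*\|+1)\rho(z). \tag{2.3}$$

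The premise holds for at least one summand in (2.1), so $M_h\le\|z^*\|+1$.

Conversely, let $M:=\sup_hM_h<\infty$. By (2.2), the open convex set $\operatorname{co}W_M$ misses $\Theta$, so some $z^*$ is negative on $W_M$. For each unit vector $\theta\in\Theta$, the set $W_M$ contains the open ball of radius $1/(M+1)$ about $-\theta$. Hence $\langle z^*,\theta\rangle\ge\|z^*\|/(M+1)$, and $z^*\in\operatorname{int}\Theta^+$.

(iii) In these spaces $\rho(z)=\|z^+\|$. Suppose that real numbers $a_1,\dots,a_h$ have nonnegative sum and that one of them is negative. At most $h-1$ of them are positive, so

$$\sum(a_i^-)^p\le\Big(\sum a_i^-\Big)^p\le\Big(\sum a_i^+\Big)^p\le(h-1)^{p-1}\sum(a_i^+)^p.$$

The inequality between the outer terms is trivial if no $a_i$ is negative. Integration gives $\sum\|z_i\|^p\le(1+(h-1)^{p-1})\sum\rho(z_i)^p$, which proves the upper bound in $L^p$. In $C(T)$ use (i) with $c=1$. Equality is attained by

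$$z_i:=e_1+\dots+e_h-he_i,\qquad z_1+\dots+z_h=0. \tag{2.4}$$

In $L^p$ take disjoint positive unit vectors $e_i$. In $C(T)$ take a partition of unity in which each $e_i$ attains the value $1$. □

## 3 A Helly theorem for minimizers

We first work with a compact set $A$ in the interior of a closed ball $Q\subset\mathbb R^m$, and write $h(A):=h_{\mathbb R^m_+}(A)$. Standard facts of convex analysis can be found in [13].

Call $\varphi\in C^2(Q)$ *admissible* if its partial derivatives are positive and its Hessian is positive definite throughout $Q$. Admissible functions form an open subset of $C^2(Q)$. Each is the supremum of its tangent affine functions, so Lemma 2.2 applies to them on $A$ with $h=h(A)$ when this number is finite. Put $q(x):=\sum_k\exp x_k$. Then $\langle t,\cdot\rangle+\eta q$ is admissible for all $t\in\mathbb R^m_+$ and $\eta>0$.

Given $\varphi\in C^2(Q)$ and $G\in C^2(Q;\mathbb R^d)$, define

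$$\varphi_u:=\varphi-\langle u,G\rangle,\qquad \mu(y):=\min\{\alpha\mid(y,\alpha)\in\operatorname{co}\,(G,\varphi)(A)\}.$$

The *convexified marginal function* $\mu$ is convex and lower semicontinuous, with compact domain $\operatorname{co}G(A)$. Its conjugate is $\mu^*(u)=-\min_A\varphi_u$. For $y\in\operatorname{dom}\mu$, choose a convex combination

$$(y,\mu(y))=\sum_k\beta_k\,(G,\varphi)(x^k),\qquad \beta_k>0,\ x^k\in A,$$

and say that the points $x^k$ *represent* $y$. The Fenchel equality gives

$$u\in\partial\mu(y)\iff\text{every $x^k$ minimizes $\varphi_u$ over }A. \tag{3.1}$$

It also shows that $u\in\partial\mu(y)$ for every $y\in\operatorname{co}G(\operatorname{Argmin}_A\varphi_u)$.

**Definition 3.1** (*rank and atlases*) The function $\varphi$ ADMITS RANK $d$ on $A$ if $\partial\mu(y)=\{0\}$ for some $G\in C^2(Q;\mathbb R^d)$ and some $y$.

A minimizer $a$ of $\varphi$ over $A$ carries a $d$-CHART if there are $G\in C^2(Q;\mathbb R^d)$ and a mapping $s$ from a neighborhood of $0\in\mathbb R^d$ into $A$ such that

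$$s(0)=a,\quad G(s(y))=y,\quad\text{and}\quad s(y)\to a,\ \ \varphi(s(y))=\varphi(a)+o(|y|)\ \text{ as }y\to0.$$

An ATLAS OF SIZE $n$ for $\varphi$ consists of distinct minimizers $a_1,\dots,a_j$ carrying $d_i$-charts, with $\sum_i(d_i+1)=n$.

Every function admits rank $0$, and every minimizer carries a $0$-chart. Rank concerns the convex hull, whereas an atlas lies in $A$ itself. For an admissible function, an atlas of $0$-charts is the vertex set of a polytope containing no other point of $A$. Such polytopes appear in Hoffman's description of Helly numbers of discrete sets [9].

The covering assertion in the next lemma is a form of the Anderson–Klee theorem [1].

**Lemma 3.2** (rank bounds dimension) *Let $\emptyset\ne U\subset\mathbb R^d$ and $Y:=\{y\mid\partial\mu(y)\cap U\ne\emptyset\}$. There are $r\in\{0,\dots,d\}$ and $u\in U$ such that $Y$ is covered by countably many Lipschitz images of $\mathbb R^r$, and $\varphi_u$ admits every rank $n\le r$.*

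*Proof* The set $Y$ is nonempty. Let $r$ be the largest value of $d-\dim\partial\mu(y)$ on $Y$, attained at $\bar y$, and take $u\in\partial\mu(\bar y)\cap U$.

For $y\in Y$, the convex set $y+\partial\mu(y)$ has dimension at least $d-r$. Its projection onto some $d-r$ coordinates therefore has an interior point. So it meets one of the countably many $r$-planes obtained by assigning rational values to $d-r$ coordinates. The proximal mapping $(I+\partial\mu)^{-1}$ is nonexpansive and sends $y+\partial\mu(y)$ to $y$. This proves the covering assertion.

For $n\le r$, choose a linear injection $J:\mathbb R^n\to\mathbb R^d$ with $(u+J\mathbb R^n)\cap\partial\mu(\bar y)=\{u\}$. Let $\tilde\mu$ correspond to the pair $\varphi_u$, $J^{T}G$. The points representing $\bar y$ minimize $\varphi_u$, so they also represent $J^T\bar y$ for $\tilde\mu$. By (3.1), $w\in\partial\tilde\mu(J^T\bar y)$ if and only if $u+Jw\in\partial\mu(\bar y)$, that is, if and only if $w=0$. □

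The following lemma passes from the convex hull back to $A$. It is used in both main theorems.

**Lemma 3.3** (from rank to atlases) *If $\varphi$ admits rank $d$ on $A$, then every open neighborhood $\mathcal U$ of $\varphi$ in $C^2(Q)$ contains a function with an atlas of size $d+1$ on $A$.*

*Proof* We use induction on $d$, for all $A$ at once. The case $d=0$ is trivial. Let $d\ge1$ and $\partial\mu(\bar y)=\{0\}$. Then $\bar y\in\operatorname{int}\operatorname{dom}\mu$, the function $\mu$ is differentiable at $\bar y$, and its subgradients at $y$ tend to $0$ as $y\to\bar y$. Choose an open ball $O\subset\operatorname{dom}\mu$ about $\bar y$ such that $\varphi_u\in\mathcal U$ for all $u\in\partial\mu(O)$.

*Case 1: $\varphi_{\nabla\mu(y)}$ has a unique minimizer for every differentiability point $y\in O$.* By (3.1), $(y,\mu(y))\in(G,\varphi)(A)$ at those points. They are dense in $O$, the function $\mu$ is continuous on $O$, and $A$ is compact. Hence the inclusion holds throughout $O$. For small $y$ choose $s(y)\in A$ with

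$$(G,\varphi)(s(y))=(\bar y+y,\ \mu(\bar y+y)).$$

Then $\varphi(s(y))=\min_A\varphi+o(|y|)$. Since $\varphi$ has a unique minimizer, $s(y)\to s(0)$ as $y\to0$. Thus $G-\bar y$ and $s$ form a $d$-chart.

*Case 2: uniqueness fails at some differentiability point $y\in O$.* Replace $\varphi$ by $\varphi_{\nabla\mu(y)}\in\mathcal U$ and $\bar y$ by $y$. We still have $\partial\mu(\bar y)=\{0\}$, and now $\varphi$ has at least two minimizers. If it has at least $d+1$, use $0$-charts. Otherwise its minimizers are $a_1,\dots,a_j$ with $2\le j\le d$.

Fix smooth functions $b_i:\mathbb R^m\to[0,1]$ with disjoint supports, where $b_i=1$ on a closed ball $Q_i$ about $a_i$. Put $A_i:=A\cap Q_i$. By compactness there is $\gamma>0$ with

$$\varphi\ge\min_A\varphi+\gamma\quad\text{on }A\setminus\textstyle\bigcup_iA_i. \tag{3.2}$$

Let $U:=\{u\mid|u|<\delta\}$. For small $\delta>0$ and $u\in U$, all minimizers of $\varphi_u$ over $A$ lie in $\bigcup_iA_i$. Apply Lemma 3.2 on each $A_i$, with the same $\varphi$, $G$ and $U$, to obtain $Y_i$, $r_i$ and $u_i$.

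Every $y$ near $\bar y$ has a subgradient $u\in U$. Group the points representing $y$ according to the sets $A_i$. Those in $A_i$ minimize $\varphi_u$ over $A_i$, so convex combinations of their $G$-values lie in $Y_i$. Thus $y$ is a convex combination of points $y_i\in Y_i$, $i=1,\dots,j$, possibly with some zero weights. It follows that a neighborhood of $\bar y$ in $\mathbb R^d$ is covered by countably many locally Lipschitz images of $\mathbb R^{r_1+\dots+r_j+j-1}$. Therefore $\sum_i(r_i+1)\ge d+1$.

Choose integers $0\le d_i\le r_i$ with $\sum_i(d_i+1)=d+1$. Since $j\ge2$, each $d_i<d$. The function $\varphi_{u_i}$ admits rank $d_i$ on $A_i$. By induction, some $\psi_i$ within $C^2$-distance $\delta$ of it has an atlas of size $d_i+1$ on $A_i$. Adding a constant of order $\delta$, we arrange that $\min_{A_i}\psi_i=\min_A\varphi$. Put

$$\psi:=\varphi+\sum_ib_i(\psi_i-\varphi).$$

The functions $b_i$ do not depend on $\delta$, so $\|\psi-\varphi\|_{C^2}=O(\delta)$. Moreover, $\psi=\psi_i$ on $A_i$. For small $\delta$ we have $\psi\in\mathcal U$, and (3.2) gives $\min_A\psi=\min_A\varphi$. The atlases of the $\psi_i$ together form an atlas of size $d+1$ for $\psi$. □

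**Lemma 3.4** (atlases bound the Helly number) *If an admissible function $\varphi$ has an atlas of size $n$ on $A$, then $h(A)\ge n$.*

*Proof* Assume that $\min_A\varphi=0$, and denote the charts at $a_i$ by $(G_i,s_i)$. Choose smooth functions $b_i$ with disjoint supports such that $b_i=1$ near $a_i$. On $\mathbb R^{d_i}$ let $l_{i,1},\dots,l_{i,d_i}$ be the coordinate functionals, and let $l_{i,0}$ be minus their sum. For small $\varepsilon>0$, the $n$ functions

$$\psi_{i,k}:=\varphi+\varepsilon\Big(b_i\cdot(l_{i,k}\circ G_i)-\sum_{i'\ne i}b_{i'}\Big),\qquad 0\le k\le d_i,$$

are admissible. Given $x\in A$, choose $i$ such that $b_{i'}(x)=0$ for all $i'\ne i$. Then $\sum_k\psi_{i,k}(x)=(d_i+1)\varphi(x)\ge0$. So the system of all inequalities $\psi_{i,k}<0$ has no solution in $A$.

Now omit the inequality with index $(i,k)$. Choose $y$ with $l_{i,k'}(y)=-1$ for all $k'\ne k$. As $t\downarrow0$,

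$$\psi_{i,k'}(s_i(ty))=-\varepsilon t+o(t)\quad(k'\ne k),\qquad \psi_{i',k'}(s_i(ty))\to-\varepsilon\quad(i'\ne i).$$

Hence every proper subsystem is solvable, and Lemma 2.2 gives $h(A)\ge n$. □

We can now prove the main result of this section.

**Theorem 3.5** (Helly theorem for minimizers) *Let $\mathcal F$ be a convex cone of continuous functions on a compact space $\Omega$, with $h(\mathcal F)\le h<\infty$. Let $\mathcal C_1,\dots,\mathcal C_N\subset\mathcal F$ be convex sets, any $h$ or fewer of which have a common element. Then some point of $\Omega$ minimizes at least one function from each $\mathcal C_i$.*

*Proof* For each nonempty $\sigma\subset\{1,\dots,N\}$ with $|\sigma|\le h$, choose $f_\sigma\in\bigcap_{i\in\sigma}\mathcal C_i$. These functions form a mapping $\Phi:\Omega\to\mathbb R^m$, and $A:=\Phi(\Omega)$ satisfies $h(A)\le h$. Let $\Delta$ be the convex hull of the coordinate vectors $e_\sigma$, and put $\Delta_i:=\operatorname{co}\{e_\sigma\mid\sigma\ni i\}$. Then $\langle t,\Phi\rangle\in\mathcal C_i$ for $t\in\Delta_i$.

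It suffices to find, for each $\eta>0$, vectors $t_i\in\Delta_i$ and a point of $A$ minimizing all the functions $\langle t_i,\cdot\rangle+\eta q$. Indeed, compactness then allows us to pass to a limit as $\eta\downarrow0$.

Take $\varphi:=\eta q$ and $G(x):=-x$. Then $\varphi_t=\langle t,\cdot\rangle+\eta q$ is admissible for $t\in\Delta$. Consider the compact sets

$$Y:=\{y\mid\partial\mu(y)\cap\Delta\ne\emptyset\},\qquad Y_i:=\{y\mid\partial\mu(y)\cap\Delta_i\ne\emptyset\}.$$

If the $Y_i$ have a common point, then by (3.1) any one of its representing points is the required minimizer. Suppose that $\bigcap_iY_i=\emptyset$.

Let $r$ and $u$ be given by Lemma 3.2 with $U=\Delta$. By Lemma 3.3, an admissible function near $\varphi_u$ has an atlas of size $r+1$. Lemma 3.4 gives $r\le h-1$. Thus $Y$ has zero $h$-dimensional Hausdorff measure. By Szpilrajn's theorem [10, Chap. VII], its topological dimension is at most $h-1$. Consequently, every finite open cover of $Y$ has an open shrinking in which each point belongs to at most $h$ sets [10, Chap. V].

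Apply this to the cover by the sets $Y\setminus Y_i$. We get a continuous partition of unity $\pi_1,\dots,\pi_N$ on $Y$ such that $\pi_i=0$ on $Y_i$ and at most $h$ of the $\pi_i$ are nonzero at each point. With the empty maximum equal to $0$, define

$$\tau(y):=\sum_{\sigma}|\sigma|\,\Big(\min_{i\in\sigma}\pi_i(y)-\max_{i\notin\sigma}\pi_i(y)\Big)^{+}e_\sigma.$$

Arrange the values $\pi_i(y)$ as $p_1\ge\dots\ge p_N$ and put $p_{N+1}:=0$. The coefficients of $\tau(y)$ sum to $\sum_kk(p_k-p_{k+1})=1$, so $\tau:Y\to\Delta$ is continuous. If $\pi_i(y)$ is largest, then $i$ belongs to every $\sigma$ with a nonzero coefficient. Hence $\tau(y)\in\Delta_i$, while $y\notin Y_i$. Therefore

$$\tau(y)\notin\partial\mu(y)\quad\text{for all }y\in Y. \tag{3.3}$$

Extend $\tau$ to a continuous mapping $\operatorname{dom}\mu\to\Delta$ by Tietze's theorem and projection onto $\Delta$. Brouwer's theorem gives a fixed point of $y\mapsto(I+\partial\mu)^{-1}(y+\tau(y))$ in $\operatorname{dom}\mu$. At this point $\tau(y)\in\partial\mu(y)\cap\Delta$. Thus $y\in Y$, contradicting (3.3). □

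## 4 Existence and density of super minimizers

**Theorem 4.1** (existence with an a priori constant) *Let $\Theta$ be normal and $h\ge2$. Suppose that $\Xi:=F(\Omega)$ is compact and $h_\Theta(\Xi)\le h$. Then there are $\bar x\in\Omega$ and $\bar z\in F(\bar x)$ with the following properties:*

(i) *The point $\bar z$ is $M_h$-super minimal in $\operatorname{co}\Xi+\Theta$. In particular, $(\bar x,\bar z)$ is an $M_h$-super minimizer to (1.1) and to its epigraphical problem.*

(ii) *For every $v^*\in\mathbb B^*$ there is $z^*\in\Theta^+$ such that*

$$\|z^*\|\le M_h,\qquad z^*-v^*\in\Theta^+,\qquad\langle z^*-v^*,z-\bar z\rangle\ge0\ \text{ for all }z\in\Xi. \tag{4.1}$$

*Proof* Put $M:=M_h$, which is finite by Proposition 2.4, and $D:=\operatorname{co}\Xi+\Theta$. Suppose that (i) fails at every point of $\Xi$. Then for each $z\in\Xi$ there is $w\in D$ with $w-z\in W_M$. By compactness there are $w_1,\dots,w_N\in D$ and open balls $O_1,\dots,O_N\subset W_M$ such that

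$$\Xi\subset\bigcup_i(w_i-O_i). \tag{4.2}$$

Consider the convex sets

$$\mathcal C_i:=\{z^*\in\Theta^+\mid\langle z^*,z\rangle<0\text{ for all }z\in O_i\}.$$

If $1\le|\sigma|\le h$, each point of the open convex set $\operatorname{co}\bigcup_{i\in\sigma}O_i$ is a sum of at most $h$ elements of $W_M$. By (2.2) this set misses $\Theta$. Separation gives an element of $\bigcap_{i\in\sigma}\mathcal C_i$.

Apply Theorem 3.5 to the restrictions of positive functionals to $\Xi$. It yields $\bar z\in\Xi$ and $z_i^*\in\mathcal C_i$ such that $\bar z$ minimizes every $z_i^*$ over $\Xi$, and hence over $D$. By (4.2), however, $w_i-\bar z\in O_i$ for some $i$. Then $\langle z_i^*,w_i-\bar z\rangle<0$, a contradiction. This proves (i).

Now let $\bar z$ satisfy (i), and fix $v^*\in\mathbb B^*$. The continuous convex function $M\rho(\cdot-\bar z)-\langle v^*,\cdot-\bar z\rangle$ attains its minimum over the convex set $D$ at $\bar z$. Since $\partial\rho(0)=\Theta^+\cap\mathbb B^*$, the convex sum rule gives $z^*\in\Theta^+\cap M\mathbb B^*$ with $\langle z^*-v^*,z-\bar z\rangle\ge0$ on $D$. As $D$ contains $\Xi$ and $\bar z+\Theta$, we obtain (4.1). □

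**Corollary 4.2** (density without a bounded base) *Under the assumptions of Theorem 4.1, let $C:=M_h(Z\times\mathbb R,\Theta\times\mathbb R_+)<\infty$, where the product has the maximum norm. For every $z_0\in\Xi$ and $t\ge1$, there is a $Ct$-super minimal point $z_t$ of $\Xi$ with*

$$\rho(z_t-z_0)\le C\operatorname{diam}\Xi\,/\,t.$$

*If $z_0$ is Pareto minimal in $\Xi$, then $z_t\to z_0$ as $t\to\infty$.*

*Proof* The product cone is normal, so $C<\infty$. By Lemma 2.2 and the dual formula for $\rho$, the compact set $\{(z,t\rho(z-z_0))\mid z\in\Xi\}$ has Helly number at most $h$. Theorem 4.1 gives $z_t\in\Xi$ such that, for all $z\in\Xi$,

$$\max\{\|z-z_t\|,|\beta(z)|\}\le C\max\{\rho(z-z_t),\beta(z)\},$$

where $\beta(z):=t\rho(z-z_0)-t\rho(z_t-z_0)$. Since $\beta(z)\le t\rho(z-z_t)$, the point $z_t$ is $Ct$-super minimal. Taking $z=z_0$ gives $t\rho(z_t-z_0)\le C\rho(z_0-z_t)\le C\operatorname{diam}\Xi$. Every cluster point of $z_t$ as $t\to\infty$ thus lies in $\Xi\cap(z_0-\Theta)$, which proves the last assertion. □

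**Example 4.3** (*compactness and convexity do not suffice*). In $\ell^2$ with its usual order, let $\Xi:=\{z\mid\sum_n4^nz_n^2\le1\}$. Fix $M>0$ and $\bar z\in\Xi\setminus\{0\}$. Take $h>\max\{M^2,1\}$ so large that $L(w):=\sum_{n\le h}4^n\bar z_nw_n$ is a nonzero form on $\mathbb R^h$. The vectors (2.4) lie in $W_M\cap\mathbb R^h$ and sum to zero. Since $W_M$ is open, some $w\in W_M\cap\mathbb R^h$ has $L(w)<0$. Then $\bar z+tw\in\Xi$ for small $t>0$. For $\bar z=0$, any of the vectors (2.4) serves as $w$. Hence $\Xi$ has no super minimal point.

**Remark 4.4** (*comparison with the coderivative conditions*). The functionals in (4.1) support the entire nonconvex outcome set. In particular, $(0,v^*-z^*)$ is a Fréchet normal to $\operatorname{gph}F\cap(\Omega\times Z)$ at $(\bar x,\bar z)$ when $\Omega$ lies in a Banach space. If the hypotheses of [3, Theorem 3.3] also hold there, then (1.3) is satisfied with the explicit constant $M=M_h$. By Proposition 2.4, assumption (1.4) is exactly what keeps this constant bounded as $h\to\infty$.

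## 5 Exactness of the bound in every class of criteria

**Definition 5.1** (*classes of criteria*) A family $\mathcal F$ of continuous functions on a compact space $\Omega$ is STABLE UNDER CONVEX AGGREGATION if $g(f_1,\dots,f_m)\in\mathcal F$ whenever $f_1,\dots,f_m\in\mathcal F$ and $g:\mathbb R^m\to\mathbb R$ is convex and nondecreasing in each variable. An $\mathcal F$-OBJECTIVE is a continuous mapping $f:\Omega\to Z$ such that $\langle z^*,f\rangle\in\mathcal F$ for all $z^*\in\Theta^+$.

The restrictions of continuous convex functions to an arbitrary compact subset of a Banach space form such a class. So do the continuous geodesically convex functions on a compact geodesic space. Every $\mathcal F$-objective satisfies $h_\Theta(f(\Omega))\le h(\mathcal F)$.

We first show that a minimal inconsistent system produces an atlas. Write $\Sigma^d:=\{y\in\mathbb R^d_+\mid\sum_ky_k\le1\}$.

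**Lemma 5.2** (atlases from inconsistent systems) *Let $m\ge2$, and let $A\subset\mathbb R^m_+\setminus\{0\}$ be a compact set meeting every coordinate axis. Then some admissible function has an atlas of size $m$ on $A$.*

*Proof* Put $\varphi(x):=x_m+\eta q(x)$ and $G(x):=(x_m-x_1,\dots,x_m-x_{m-1})$. For $u\in\Sigma^{m-1}$ and $t:=(u,1-\sum_ku_k)$, the function $\varphi_u=\langle t,\cdot\rangle+\eta q$ is admissible.

On the boundary of $\Sigma^{m-1}$ some $t_k$ vanishes. Evaluation at a point of $A$ on the $k$th axis then gives $\min_A\varphi_u\le\eta\max_Aq$. At the barycenter, $\min_A\varphi_u\ge m^{-1}\min_A\sum_kx_k>0$. Fix $\eta>0$ so that the second bound exceeds the first.

For all small $y$, the concave function $u\mapsto\langle u,y\rangle-\mu^*(u)$ is now larger at the barycenter than anywhere on the boundary. Its set of global maximizers, which is $\partial\mu(y)$, is therefore a nonempty subset of $\Sigma^{m-1}$. In particular $\mu$ is finite near $0$, so it is differentiable at some such $y$. The function $\varphi_{\nabla\mu(y)}$ is admissible and admits rank $m-1$. Apply Lemma 3.3. □

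**Theorem 5.3** (exactness) *Let $\mathcal F$ be stable under convex aggregation on a compact space $\Omega$, with $h(\mathcal F)\ge h\ge2$. Suppose that $\Theta-\Theta$ is dense in $Z$ and $0<M<M_h$. Then there is an $\mathcal F$-objective $f$ such that no point of $f(\Omega)$ is $M$-super minimal in $f(\Omega)+\Theta$.*

*If $Z$ is $L^p$, $1\le p<\infty$, or $C(T)$ with the usual order, and $M\ge1$, then $f(\Omega)$ itself has no $M$-super minimal point.*

*Proof* We place a cycle of forbidden increments along the charts of an atlas.

*Step 1: the atlas.* Since $h(\mathcal F)\ge h$, there is an inconsistent system $f_k\le\alpha_k$, $k=1,\dots,m$, with $f_k\in\mathcal F$ and $m\ge h$, all of whose proper subsystems are solvable. The mapping $\Phi:=((f_k-\alpha_k)^+)_{k\le m}$ has components in $\mathcal F$, and $A:=\Phi(\Omega)$ satisfies the assumptions of Lemma 5.2. We obtain an admissible $\varphi$, normalized by $\min_A\varphi=0$, with $d_i$-charts $(G_i,s_i)$ at points $a_i$ and $\sum_i(d_i+1)=m$. Choose smooth functions $0\le b_i\le1$ with disjoint supports such that $b_i=1$ near $a_i$.

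*Step 2: the cycle.* Since $M<M_h\le M_m$, there are $z_1,\dots,z_m\in W_M$ with sum in $\Theta$. Perturb the first $m-1$ vectors into $\Theta-\Theta$, and adjust the last to preserve the sum. As $W_M$ is open, we may thus assume that $E:=\operatorname{span}\{z_k\}\subset\Theta-\Theta$. Write a basis of $E$ as differences of elements of $\Theta$, and let $e\in\Theta$ be a large multiple of the sum of these elements. Then

$$\|z\|e\pm z\in\Theta\quad\text{for all }z\in E. \tag{5.1}$$

Put $p_1:=0$ and $p_{k+1}:=p_k+z_k$, so that $p_{m+1}\in p_1+\Theta$. Split $\{1,\dots,m\}$ into consecutive blocks $I_i$ of sizes $d_i+1$, and let

$$\Pi_i:=\operatorname{co}\{p_k\mid k\in I_i\},\qquad\Pi:=\textstyle\bigcup_i\Pi_i.$$

For every $p\in\Pi$ there is $p'\in\Pi+\Theta$ with $p'-p\in W_M$. Indeed, write $p$ as a convex combination $\sum_{k\in I_i}\beta_kp_k$. If $\beta_k>0$ for an index $k$ that is not last in $I_i$, take $p':=p+\beta_kz_k\in\Pi_i$. Otherwise $p=p_k$ for the last index $k$, and we take $p':=p_{k+1}$. By compactness of $\Pi$, there is $\kappa>0$ such that $p'\in\Pi+\Theta$ can always be chosen with

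$$p'-p+\kappa\mathbb B\subset W_M. \tag{5.2}$$

*Step 3: the objective.* Choose affine mappings $y\mapsto c_i+L_iy$ from $\mathbb R^{d_i}$ into $E$ that take $\Sigma^{d_i}$ onto $\Pi_i$. Let $L\ge\max_i\|L_i\|$. For $\lambda\in(0,1]$ and $\varepsilon>0$, define

$$H_i(y):=\lambda c_i+L_iy+L\operatorname{dist}(y;\lambda\Sigma^{d_i})\,e,$$

$$g:=\varphi\,e+\varepsilon\Big[\sum_ib_i\cdot(H_i\circ G_i)+\Big(1-\sum_ib_i\Big)e\Big],\qquad f:=g\circ\Phi.$$

We claim that $\varepsilon$ can be fixed so that $f$ is an $\mathcal F$-objective for every $\lambda\in(0,1]$. Let $z^*\in\Theta^+$. By (5.1), $|\langle z^*,z\rangle|\le\langle z^*,e\rangle\|z\|$ on $E$. If $\langle z^*,e\rangle=0$, then $\langle z^*,f\rangle=0\in\mathcal F$. Otherwise we may assume that $\langle z^*,e\rangle=1$. Use $b_i\ge0$ and the formula

$$\operatorname{dist}(y;\lambda\Sigma^d)=\max_{|w|\le1}\Big(\langle w,y\rangle-\lambda\max_{y'\in\Sigma^d}\langle w,y'\rangle\Big).$$

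They express $\langle z^*,g\rangle$ on $Q$ as a maximum of functions $\varphi+\varepsilon\chi$, where the functions $\chi$ are bounded in $C^2(Q)$ uniformly in $\lambda$ and $z^*$.

Fix $\varepsilon$ so small that all these functions $\varphi+\varepsilon\chi$ are admissible. For given $z^*$ and $\lambda$, their tangent affine functions have bounded positive gradients. The supremum of these affine functions is a finite, convex and nondecreasing function on $\mathbb R^m$ that equals $\langle z^*,g\rangle$ on $Q$. Hence $\langle z^*,f\rangle\in\mathcal F$, as claimed.

*Step 4: every outcome can be improved.* We show that for small $\lambda$,

$$g(A)\subset\varepsilon\lambda\Pi+\Theta\qquad\text{and}\qquad\varepsilon\lambda\Pi\subset g(A)+\varepsilon\lambda\kappa\mathbb B. \tag{5.3}$$

Projecting $y$ onto $\lambda\Sigma^{d_i}$ and using (5.1) gives $H_i(y)\in\lambda\Pi_i+\Theta$. For $x\in A$, choose $i$ with $b_{i'}(x)=0$ for all $i'\ne i$, and then $p\in\Pi_i$ with $H_i(G_i(x))\ge\lambda p$. If $\lambda\max_{\Pi}\|\cdot\|\le1$, then also $e\ge\lambda p$. Since $\varphi(x)\ge0$, we get $g(x)\ge\varepsilon\lambda p$. This is the first inclusion. The second follows from the definition of a chart, because as $\lambda\downarrow0$,

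$$g(s_i(\lambda y))=\varepsilon\lambda(c_i+L_iy)+o(\lambda)\quad\text{uniformly in }y\in\Sigma^{d_i}.$$

Fix $\lambda$ satisfying (5.3). Write any $z\in f(\Omega)=g(A)$ as $z=\varepsilon\lambda p+\theta$ with $p\in\Pi$ and $\theta\in\Theta$, and choose $p'$ as in (5.2). By the second inclusion, some $w\in f(\Omega)+\Theta$ lies within distance $\varepsilon\lambda\kappa$ of $\varepsilon\lambda p'+\theta$. Then $w-z\in W_M$ by (5.2), which proves the first assertion.

Finally, let $M\ge1$. The set $W_M$ is given by $\|z^-\|^p>(M^p-1)\|z^+\|^p$ in $L^p$, and by $\|z^-\|>M\|z^+\|$ in $C(T)$. In both cases $W_M-\Theta\subset W_M$. So $w$ can be replaced by a point of $f(\Omega)$ below it. □

Theorems 4.1 and 5.3 together determine the best constant for each class.

**Corollary 5.4** (the best constant of a class) *Let $\mathcal F$ be stable under convex aggregation on a compact space $\Omega$, and let $\Theta$ be normal with $\Theta-\Theta$ dense. Call $M$ uniform if every $\mathcal F$-objective $f$ has a value that is $M$-super minimal in $f(\Omega)+\Theta$.*

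(i) *If $2\le h(\mathcal F)<\infty$, then the least uniform constant is $M_{h(\mathcal F)}$.*

(ii) *If $h(\mathcal F)=\infty$, then a uniform constant exists if and only if (1.4) holds.*

(iii) *Let $Z=\ell^2$ with its usual order, and let $2\le h(\mathcal F)<\infty$. The least $M$ for which every $\mathcal F$-objective has an $M$-super minimizer to (1.1) is $\sqrt{h(\mathcal F)}$.*

*Proof* Assertions (i) and (iii) follow from Theorems 4.1 and 5.3 and Proposition 2.4(iii). In (ii), Theorem 5.3 shows that a uniform constant must bound every $M_h$, which gives (1.4) by Proposition 2.4(ii). Conversely, under (1.4), minimize the functional $z^*$ of (2.3) over $f(\Omega)$. The minimizing value is $(\|z^*\|+1)$-super minimal in $f(\Omega)+\Theta$. □
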